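# Can Momentum Overfit on Separable Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separable data, gradient descent with momentum (GDM) converges in direction to the same max-margin classifier as gradient descent. This has been read as evidence that momentum does not affect generalization. We determine how far that conclusion extends to finite time. Take $N$ samples of margin $\gamma$, a learning rate $\eta\le 1$ and a momentum parameter $\beta$, and put $R=\sqrt{\eta\beta/(1-\beta)}$. For the exponential loss, after a polynomial burn-in, the worst-case test error at step $T$ is of order
$$\min\Big\{1,\ \frac1{\gamma^2N}+\frac{R}{\gamma N\ln(\eta T)}\Big\}$$
up to one logarithmic factor. The upper bound also holds for the logistic loss. For both losses there are distributions of constant margin on which GDM has zero training error and test error $1-O(1/N)$ for $\exp(\Omega(R/N))$ steps, while gradient descent has test error $O(\ln N/N)$. The order of this exponent is optimal. The main lower bound makes GDM simulate an integrable Toda lattice.

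## 1 Introduction

Gradient descent (GD) on a separable linear classification problem converges in direction to the $L^2$ max-margin solution [2]. The convergence is only logarithmic in time, so it says little about a classifier that one can actually compute. Shamir [3] removed this concern for GD: its test error reaches $\tilde O(1/(\gamma^2N))$ in polynomial time and stays there.

Wang et al. [1] proved that GDM has the same limiting direction for every $\beta\in[0,1)$, under a learning-rate condition that does not involve $\beta$. They inferred that GDM also generalizes well. Since their theorem concerns the limit, one may ask:

*Does GDM generalize like GD in finite time, uniformly in the momentum parameter?*

We show that it does not, and we find the size of the difference.

**Theorem 1 (informal).** *Start GDM at zero, let $R=\sqrt{\eta\beta/(1-\beta)}$, and consider steps $T$ beyond a polynomial burn-in.*

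- *For the exponential and logistic losses, the test error is $\tilde O(\kappa/N)$, where $\kappa=\gamma^{-2}+R/(\gamma\ln(\eta T))$.*
- *For the exponential loss, this is tight in $N,\gamma,\eta,\beta$ and $T$ simultaneously.*
- *For both losses, at constant margin and with $R\gtrsim N\ln N$, GDM can fit the sample and misclassify all but an $O(1/N)$ fraction of the population until $\ln(\eta T)$ reaches order $R/N$.*

| Method | Time | Conclusion | Literature |
|---|---|---|---|
| GD | $T\to\infty$ | max-margin direction | [2] |
| GD | finite | error $\tilde O(1/(\gamma^2N))$ | [3] |
| GDM | $T\to\infty$ | max-margin direction | [1] |
| GDM | finite | worst-case error $\tilde\Theta(\min\{1,\kappa/N\})$ | this work |

The paper makes two contributions.

- It shows how far the theorem of [1] can be made quantitative. The lower bounds use exact gradients, noiseless labels and learning rates as small as one likes, including rates covered by [1].
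- It supplies the two tools needed for tightness. A bound in terms of dual coefficients gives linear dependence on $R$, where margin bounds give quadratic dependence. A spectral invariant controls the trajectory more precisely than the sampling fluctuations would otherwise allow.

**Organization of This Paper.** Sections 2 and 3 give the background and the setting. Section 4 contains the upper bound. Sections 5 and 6 contain the lower bounds for the two losses, and Section 7 describes their scope. Complete proofs are in the appendix.

## 2 Further related works

**Finite-Time Generalization on Separable Data.** The closest result is Shamir's [3], which covers gradient flow, GD and stochastic gradient descent, all without momentum. Schliserman and Koren [4] give tight bounds on the surrogate risk of GD. Both works combine a bound on the training loss with a bound on the norm, using a scaled separator as a comparator, as in [5]. Our first step is of this kind.

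**Momentum and Implicit Regularization.** Finite-time margin bounds are known for a dual accelerated method [6] and for mini-batch steepest descent with momentum [7]. Those algorithms differ from the one in [1]. Attia and Koren [8] show that Nesterov's method can be exponentially unstable on smooth convex objectives, which by itself does not imply a large test error. Momentum can improve generalization in nonlinear models [9, 10]. The parameter identified in [10] for diagonal networks equals $R^2/\beta$ in our notation. We know of no earlier example in which momentum makes full-batch linear classification overfit a distribution with a margin.

**Origins of the Tools.** The potential function in Section 4 comes from [11, 1], and the auxiliary sequence from [12, 1]. Our covering argument composes Maurey's sampling method [13] with a perceptron-type cover as in [14]. Composing such entropy estimates is a standard idea; see [15]. The Lax matrix of the Toda lattice is due to Flaschka [16], the scattering theory of the finite lattice to Moser [17], and the extension to root systems to Bogoyavlensky [18].

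## 3 Preliminaries

**Problem setting.** Labels are absorbed into the features. The sample $x_1,\dots,x_N$ is drawn i.i.d. from a distribution $\mathcal D$ on a Euclidean space of arbitrary finite dimension. We write
$$\mathcal L(w)=\frac1N\sum_{i=1}^N\ell(\langle w,x_i\rangle),\qquad \operatorname{err}(w)=\Pr_{x\sim\mathcal D}(\langle w,x\rangle\le0).$$

**Optimizer.** We use the parametrization of [1], with $m(0)=0$ and $w(0)=w(1)=0$:
$$m(t)=\beta m(t-1)+(1-\beta)\nabla\mathcal L(w(t)),\qquad w(t+1)=w(t)-\eta m(t).$$
Throughout, $\eta\in(0,1]$ and $\beta\in[0,1)$.

**Assumption 1 (Margin $\gamma$).** There is a unit vector $u$ such that $\|x\|\le1$ and $\langle u,x\rangle\ge\gamma>0$ almost surely.

**Assumption 2 (Loss).** Either $\ell(z)=e^{-z}$ or $\ell(z)=\ln(1+e^{-z})$.

Both losses satisfy $0\le\ell''\le|\ell'|\le\ell\le e^{-z}$. For a horizon $T$, set
$$R=\sqrt{\frac{\eta\beta}{1-\beta}},\qquad \tau=\eta T,\qquad \Lambda=\ln\tau,\qquad \kappa=\frac1{\gamma^2}+\frac R{\gamma\Lambda}.$$
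The burn-in time is
$$T_0=\lceil\tau_0/\eta\rceil+1,\qquad \tau_0=\big(200N(1+R)^2/\gamma^2\big)^4.$$
All constants denoted by $c$ or $C$, with or without subscripts, are positive and absolute.

## 4 The test error of GDM

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, simultaneously for all $\eta$, $\beta$ and $T\ge T_0$, the iterate $w(T)$ has zero training error and*
$$\operatorname{err}(w(T))\le C\,\frac{\kappa\ln(2+N/\kappa)+\ln(1/\delta)}N .$$

**Remark 1 (On the role of momentum).** For $\beta=0$ we have $\kappa=\gamma^{-2}$, which is the rate of [3]. GDM has the same rate once $\ln(\eta T)\ge\gamma R$.

The proof has two stages.

**Stage I: Training Dynamics.** Let $\Delta(t)=w(t+1)-w(t)$ and
$$\xi(t)=\mathcal L(w(t))+\frac{\beta\|\Delta(t-1)\|^2}{2\eta(1-\beta)}\quad(t\ge1),\qquad \xi(0)=\xi(1).$$

**Lemma 1.** *Suppose $\eta T\ge\tau_0$.*

*(a) The sequence $\xi$ is non-increasing, and $\xi(1)\le1$.*

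*(b) If $1\le s\le t\le T$ and $\langle w(s),x_i\rangle\ge0$ for all $i$, then $\|w(t)-w(s)\|\le5\big(\Lambda/\gamma+R\sqrt{\xi(s-1)}\big)$.*

*(c) We have $\min_i\langle w(T),x_i\rangle\ge\Lambda/2$ and $R^2\xi(T)\le1$.*

**Stage II: Generalization.** Inserting Lemma 1 into a margin bound gives error $\tilde O((1/\gamma+R/\Lambda)^2/N)$, which is quadratic in $R$. We do better by using that $w(T)$ is a non-negative combination of the training points.

**Lemma 2.** *With probability at least $1-\delta$, the following holds for all integers $k\ge1$. If $w=\sum_i\alpha_ix_i$ with $\alpha_i\ge0$, $\sum_i\alpha_i\le k$ and $\min_i\langle w,x_i\rangle\ge1$, then*
$$\operatorname{err}(w)\le C\,\frac{k\ln(2+N/k)+\ln(1/\delta)}N .$$

Both lemmas are proved in Appendix A.

*Proof of Theorem 2.* Since $\ell'<0$, we can write $w(T)=\sum_i\alpha_ix_i$ with $\alpha_i\ge0$. Lemma 1(b) with $s=1$ gives
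$$\gamma\sum_i\alpha_i\le\langle w(T),u\rangle\le5(\Lambda/\gamma+R).$$
By Lemma 1(c), the vector $2w(T)/\Lambda$ satisfies the hypotheses of Lemma 2 with $k=\lceil10\kappa\rceil$. ∎

## 5 Match the upper bound with a Toda lattice

**Theorem 3.** *Let $\ell(z)=e^{-z}$. There are absolute constants $\gamma_0,c_0>0$ with the following property. Let $\gamma\le\gamma_0$, and let $k$ be an integer with $\gamma^{-2}\le k\le N-20$. There is a distribution of margin $\gamma$, depending only on $\gamma,N,k$, such that with probability at least $0.95$,*
$$\operatorname{err}(w(T))\ge\frac{k-1}N$$
*simultaneously for all $\eta$, $\beta$ and $T\ge T_0$ satisfying $\ln(\eta T)\le c_0R/(\gamma k)$.*

Taking $k=N-20$ gives test error at least $1-21/N$, although the training error is zero. Varying $k$ gives the worst-case rate.

**Corollary 1.** *For the exponential loss, $\gamma\le\gamma_0$ and $T\ge T_0$,*
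$$c\min\Big\{1,\frac\kappa N\Big\}\ \le\ \sup_{\mathcal D}\mathbb E\operatorname{err}(w(T))\ \le\ C\min\Big\{1,\frac\kappa N\ln\Big(2+\frac N\kappa\Big)\Big\},$$
*where the supremum is over distributions satisfying Assumption 1.*

**Remark 2 (On the duration).** There is no logarithmic gap at constant error: the worst-case error is bounded away from zero exactly when $N=O(\kappa)$. For $N\gg\gamma^{-2}$, this says $\ln(\eta T)=O(R/(\gamma N))$.

**Remark 3 (On the results of [1]).** With our normalization, the learning-rate condition of [1, Theorems 2 and 6] holds for $\eta\le1$ with the logistic loss, and for $\eta\le1/N$ with the exponential loss. For these rates our trajectories do reach the max-margin direction in the limit.

**The distribution.** Put $\sigma=5\gamma$ and $\nu=1/(2\sigma^2k)\le1/50$. Work in $\mathbb R^3\oplus\mathbb R^{100N^2}$, and let $e_I$ be a uniformly random standard basis vector of the second summand.

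| Type | Probability | Feature |
|---|---|---|
| 1 | $k/N$ | $\sigma(\sqrt{1-\nu},-1,0)+e_I/\sqrt2$ |
| 2 | $(N-k-10)/N$ | $\sigma(0,1,-1)$ |
| 3 | $10/N$ | $\sigma(0,0,1)$ |

For $\gamma\le1/10$ all norms are at most one, and $u=(4,2,1)/\sqrt{21}$ has margin at least $\gamma$.

We outline the argument, which is carried out in Appendix B.

**Stage I: Scattering.** For large $R$, the parameter moves like a lightly damped particle among three exponential walls, one for each type. The sample means of the types have almost exactly the Gram matrix of the simple roots of $B_3$, scaled by $\sigma$. The motion is therefore close to that of a Toda lattice, whose outgoing velocities are the eigenvalues of a matrix built from the sample frequencies.

Because type 3 is rare, the two largest eigenvalues differ by only $O(1/N)$, whatever the frequencies of the other types are. As a result, the outgoing velocity is almost orthogonal to the *training* points of type 1.

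**Stage II: Coasting.** The parameter then travels a distance of order $R$. Each training point of type 1 gains a score of order $R/(\gamma k)$ from its private coordinate $e_I$. Its total score grows much less, so the contribution of the three shared coordinates is negative. A fresh point of type 1 receives only this negative contribution.

## 6 Handle the logistic loss

The logistic loss has bounded slope, so a rare example stops the parameter only slowly. The integrable structure is also lost. A continuity argument can replace it.

**Theorem 4.** *Let $\ell(z)=\ln(1+e^{-z})$, $\gamma=1/10$, and let $N$ exceed an absolute constant. Suppose $T\ge T_0$ and $\ln(\eta T)\le R/(2000N)$. There is a distribution of margin $\gamma$, depending on $N,\eta,\beta,T$, such that with probability at least $1/3$, every iterate $w(t)$ with $T_0\le t\le T$ has zero training error and*
$$\operatorname{err}(w(t))\ge1-2/N .$$

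By Theorem 2, the order $R/N$ is optimal, and GD has error $O(\ln N/N)$ on the same distribution. The construction has a single rare training example. We tune its angle so that the parameter rebounds from it and comes to rest just on the correct side of the other training points. Appendix C gives the proof.

## 7 Discussions

**How Large the Momentum Must Be.** With $\eta=1$ and constant margin, the hypotheses of Theorem 4 can be met once $1-\beta\le c/(N\ln N)^2$. With $1-\beta=N^{-4}$, overfitting lasts $e^{\Omega(N)}$ steps. In the other direction, Theorem 2 shows that a fixed value such as $\beta=0.9$ costs only a constant factor.

**What Remains Open.** Corollary 1 leaves a factor $\ln(2+N/\kappa)$. For the logistic loss we have shown tightness only at constant margin and constant error. We have not optimized $T_0$, and we do not treat mini-batches, Adam, or $\eta>1$.

## 8 Conclusion

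Momentum preserves the limiting direction on separable data, but it changes the number of samples needed in finite time. For the exponential loss, that number is of order $\gamma^{-2}+R/(\gamma\ln(\eta T))$. For both losses, no generalization guarantee for GDM after polynomially many steps can be uniform in $\beta$.

## References

[1] B. Wang, Q. Meng, H. Zhang, R. Sun, W. Chen, Z.-M. Ma, T.-Y. Liu. Does momentum change the implicit regularization on separable data? arXiv:2110.03891.

[2] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.

[3] O. Shamir. Gradient methods never overfit on separable data. JMLR, 2021.

[4] M. Schliserman, T. Koren. Tight risk bounds for gradient descent on separable data. arXiv:2303.01135.

[5] Z. Ji, M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300.

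[6] Z. Ji, N. Srebro, M. Telgarsky. Fast margin maximization via dual acceleration. ICML, 2021.

[7] J. Li, X. Tang, D. Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557.

[8] A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.

[9] S. Jelassi, Y. Li. Towards understanding how momentum improves generalization in deep learning. ICML, 2022.

[10] H. Papazov, S. Pesme, N. Flammarion. Leveraging continuous time to understand momentum when training diagonal linear networks. arXiv:2403.05293.

[11] T. Sun et al. Non-ergodic convergence analysis of heavy-ball algorithms. AAAI, 2019.

[12] E. Ghadimi, H. R. Feyzmahdavian, M. Johansson. Global convergence of the heavy-ball method for convex optimization. ECC, 2015.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

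[14] T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.

[15] R. C. Williamson, A. J. Smola, B. Schölkopf. Entropy numbers of linear function classes. COLT, 2000.

[16] H. Flaschka. The Toda lattice. II. Existence of integrals. Physical Review B, 1974.

[17] J. Moser. Finitely many mass points on the line under the influence of an exponential potential: an integrable system. Lecture Notes in Physics 38, 1975.

[18] O. I. Bogoyavlensky. On perturbations of the periodic Toda lattice. Communications in Mathematical Physics, 1976.

# Supplementary Materials

## A Preparations

### A.1 Proof of Lemma 1

Write $L_t=\mathcal L(w(t))$ and $g_t=\nabla\mathcal L(w(t))$. Then $\|g_t\|\le L_t$ and $\Delta(t)=\beta\Delta(t-1)-\eta(1-\beta)g_t$.

**(a)** We have $\xi(1)=\ell(0)\le1$. Suppose $\xi(s)\le1$ for $s\le t$. Then $\|g_s\|\le1$ for $s\le t$, so $\|\Delta(t)\|\le1$. For $a\in[0,1]$, the function $\phi(a)=\mathcal L(w(t)+a\Delta(t))$ satisfies $|\phi'|\le\phi$. Hence $\phi(a)\le e^a$ and $\phi''(a)\le e^a\|\Delta(t)\|^2$. Since $\int_0^1(1-a)e^a\,da=e-2<3/4$,
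$$L_{t+1}\le L_t+\langle g_t,\Delta(t)\rangle+\tfrac34\|\Delta(t)\|^2 .$$
The recursion for $\Delta$ gives
$$\langle g_t,\Delta(t)\rangle\le\frac{\beta(\|\Delta(t-1)\|^2-\|\Delta(t)\|^2)}{2\eta(1-\beta)}-\frac{\|\Delta(t)\|^2}\eta .$$
Thus $\xi(t+1)\le\xi(t)-\|\Delta(t)\|^2/(4\eta)$. This proves (a) by induction, and also gives $\sum_t\|\Delta(t)\|^2\le4\eta$.

**(b)** Let $y(t)=w(t)+\frac\beta{1-\beta}\Delta(t-1)$. Then $y(t+1)=y(t)-\eta g_t$ and $\|y(t)-w(t)\|\le R\sqrt{2\xi(t)}$. Put $U=w(s)+(\Lambda/\gamma)u$, so that $\mathcal L(U)\le1/\tau$, and define
$$\Phi(t)=\|y(t)-U\|^2+2R^2L_{t-1}.$$
Convexity gives $\langle g_t,w(t)-U\rangle\ge L_t-\mathcal L(U)$ and $\langle g_t,\Delta(t-1)\rangle\ge L_t-L_{t-1}$. Also $\eta^2\|g_t\|^2\le\eta L_t$. Expanding the square yields
$$\Phi(t+1)+\eta L_t\le\Phi(t)+2\eta/\tau .$$
With $E=\xi(s-1)$, summation gives, for $s\le t\le T+1$,
$$\Phi(t)+\eta\sum_{r=s}^{t-1}L_r\le\big(\Lambda/\gamma+R\sqrt{2E}\big)^2+2R^2E+2\le\big(\Lambda/\gamma+2R\sqrt{2E}+\sqrt2\big)^2. \tag{1}$$
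By the triangle inequality, $\|w(t)-w(s)\|\le2\Lambda/\gamma+\sqrt2+3R\sqrt{2E}$. This proves (b), since $\Lambda/\gamma\ge1$.

**(c)** Let $B=\Lambda/\gamma+R$. Equation (1) with $s=1$ gives $\eta\sum_{t\le T}L_t\le9B^2$. By (a) and the bound on $\sum_t\|\Delta(t)\|^2$,
$$\tau\xi(T)\le\eta\sum_{t=1}^T\xi(t)\le9B^2+2R^2\le11B^2 .$$
Now $B\le\Lambda(1+R)/\gamma$, $\Lambda^2\le9\tau^{1/4}$, and $(1+R)^2/\gamma^2\le\tau^{1/4}/(200N)$. Hence $\xi(T)\le1/(2N\sqrt\tau)$. It follows that $R^2\xi(T)\le1$, and that $\ell(\langle w(T),x_i\rangle)\le1/(2\sqrt\tau)\le\ell(\Lambda/2)$ for every $i$. ∎

### A.2 Proof of Lemma 2

Fix $k$, and draw a second sample $x_{N+1},\dots,x_{2N}$. Let $W$ consist of all sums of $4k$ elements of $\{0,\pm x_1/2,\dots,\pm x_{2N}/2\}$, with repetition allowed. This set does not depend on the order of the $2N$ points, and
$$|W|\le\binom{4N+4k}{4k}\le\big(e(1+N/k)\big)^{4k}.$$

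We first show that for each $w$ as in the lemma, some $\tilde w\in W$ satisfies
$$|\langle w-\tilde w,x_j\rangle|<1/2\quad\text{for all }j\le2N. \tag{2}$$
Draw $2k$ independent vectors, each equal to $x_i/2$ with probability $\alpha_i/k$ and to $0$ with the remaining probability. Their sum has mean $w$ and total variance at most $k/2$. Some outcome $w'$ therefore has $\|w-w'\|^2\le k/2$.

While some $j$ has $|\langle w-w',x_j\rangle|\ge1/2$, add $\pm x_j/2$ to $w'$, with the sign of this inner product. Each addition lowers $\|w-w'\|^2$ by at least $1/4$. The process stops after at most $2k$ additions, which proves (2).

Let $\varepsilon N\ge8$, and suppose some $w$ as in the lemma has error above $\varepsilon$. By Chebyshev's inequality, with conditional probability at least $1/2$ it misclassifies at least $\varepsilon N/2$ points of the second sample. In that case, by (2), there is $\tilde w\in W$ for which $\{j:\langle\tilde w,x_j\rangle<1/2\}$ has at least $\varepsilon N/2$ elements, all in the second sample.

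Now swap $x_i$ with $x_{N+i}$ independently with probability $1/2$ for each $i$. This preserves both $W$ and the joint distribution. For a fixed $\tilde w$, the event just described has probability at most $2^{-\varepsilon N/2}$ over the swaps. So the probability that some $w$ has error above $\varepsilon$ is at most
$$2\big(e(1+N/k)\big)^{4k}2^{-\varepsilon N/2}.$$
Choose $\varepsilon$ to make this equal to $\delta2^{-k}$, which ensures $\varepsilon N\ge8$, and sum over $k$. ∎

### A.3 GDM on clustered samples

In both constructions, the sample splits into clusters with frequencies $q_j$ and means $\bar x_j$. Every point $x$ of cluster $i$ satisfies $\langle x,\bar x_j\rangle=\sigma^2G_{ij}$. Here $\sigma\le1/2$, the diagonal entries of $G$ are at most $3$, its other entries are non-positive, and its least eigenvalue is at least a positive absolute constant. The hypotheses of both theorems imply $R\ge1$.

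Put $h=\sigma\sqrt{\eta(1-\beta)}$ and $\lambda=(1-\beta)/h$. For $R\ge1$ and $T\ge T_0$, the definitions give
$$\beta\ge\tfrac12,\quad h=\sigma^2\eta\lambda\le\lambda,\quad \sigma R\le\frac1\lambda\le R\le\tau,\quad \Lambda\ge4\ln N,\quad T\ge\frac{100}{1-\beta}. \tag{3}$$

By induction, $w(t)=\sigma^{-2}\sum_jA_j(t)\bar x_j$, and all points $x$ of cluster $j$ have the same score $z_j(t)=\langle w(t),x\rangle$. These quantities obey
$$\begin{gathered}P(t)=\beta P(t-1)+hf(t),\qquad A(t+1)=A(t)+hP(t),\\ z(t)=GA(t),\qquad f_j(t)=q_j|\ell'(z_j(t))|,\end{gathered} \tag{4}$$
with $P(0)=A(1)=0$. All entries of $A$ and $P$ are non-negative. Let $V=GP$, so that $z(t+1)=z(t)+hV(t)$.

Since $\|\Delta(t)\|^2=\eta(1-\beta)P(t)^\top GP(t)$, Lemma 1(a) gives
$$\sum_jf_j(t)\le1,\qquad \|P(t)\|+\|V(t)\|=O(1). \tag{5}$$

Define $\Gamma(s,t)=h\sum_{i=0}^{t-s-1}\beta^i=(1-\beta^{t-s})/\lambda$.

**Lemma 3.** *Let $1\le s\le t\le T$.*

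*(a) $A_j(t)\ge A_j(s)+\beta P_j(s-1)\Gamma(s,t)$.*

*(b) If $\bar V\ge0$ and $V_j(r)\le\bar V$ for $s\le r<t$, then $z_j(t)\le\max\{z_j(s),\Lambda\}+\bar V\Gamma(s,t)+1$.*

*Proof.* Part (a) follows from $f_j\ge0$.

For (b), let $r$ be the last time in $[s,t]$ with $z_j(r)\le\max\{z_j(s),\Lambda\}$. We may assume $r<t$. For $r<i<t$ we have $f_j(i)\le1/\tau$, so the sign pattern of $G$ gives $V_j(i)\le\beta V_j(i-1)+3h/\tau$. Therefore $V_j(i)\le\beta^{i-r}\bar V+3/(\lambda\tau)$ for $r\le i<t$. Multiply by $h$, sum over $i$, and use $3hT/(\lambda\tau)=3\sigma^2\le1$. ∎

## B Lower bound for the exponential loss

### B.1 The sample

Take $\gamma_0\le1/150$ and $c_0\le1$. Let $n_j$ be the number of training points of type $j$. We work on the event that:

- $|n_1-k|\le10\sqrt k$, $n_2\ge1$, and $1\le n_3\le30$;
- the indices $I$ of the type-1 training points are distinct.

By Chebyshev's inequality and a union bound, this event fails with probability at most $0.01+2e^{-10}+0.025+0.005<0.05$. On it, Section A.3 applies with
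$$G=\begin{pmatrix}2+\rho&-1&0\\-1&2&-1\\0&-1&1\end{pmatrix},\qquad \rho=\nu\Big(\frac k{n_1}-1\Big).$$
We have $|\rho|\le20\nu/\sqrt k\le20\gamma\nu$ and $q_3\le30/k=1500\gamma^2\nu$. Together with (3) and the hypothesis on $T$, this gives
$$|\rho|+q_3\le30\gamma\nu,\qquad \lambda\Lambda\le10c_0\nu. \tag{6}$$

The next three subsections prove the following deterministic statement.

**Lemma 4.** *There are absolute constants $c_1,C_1$ such that, if $\lambda\Lambda+|\rho|+q_3\le c_1$, then*
$$z_1(T)\le\frac{C_1(\lambda\Lambda+|\rho|+q_3)}\lambda,\qquad A_1(T)\ge\frac1{2\lambda}.$$

Fix a sufficiently small absolute constant $\varepsilon$ with $1/\varepsilon$ an integer, and put $c_1=\varepsilon^{1/\varepsilon+2}/2$. The constants in $O(\cdot)$ below do not depend on $\varepsilon$.

### B.2 An almost conserved spectrum

Let $p=((1+\rho)P_1,\ P_2-P_1,\ P_3-P_2)$. Then $V=(p_1-p_2,\ p_2-p_3,\ p_3)$. Let $J(t)$ be the symmetric tridiagonal $7\times7$ matrix with diagonal
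$$d=(p_1,p_2,p_3,0,-p_3,-p_2,-p_1)\quad\text{evaluated at time }t-1$$
and off-diagonal
$$b=(\sqrt{f_1},\sqrt{f_2},\sqrt{f_3},\sqrt{f_3},\sqrt{f_2},\sqrt{f_1})\quad\text{evaluated at time }t.$$
Let $K(t)$ be the skew-symmetric tridiagonal matrix with $K_{i,i+1}=b_i/2$. Direct multiplication shows that $KJ-JK$ is symmetric and tridiagonal. With $b_0=b_7=0$, its diagonal entries are $b_i^2-b_{i-1}^2$ and its off-diagonal entries are $-b_i(d_i-d_{i+1})/2$.

On the other hand, (4) and (5) give $V(t)-V(t-1)=O(h)$ and
$$p(t)-p(t-1)=h\big((1+\rho)f_1,\ f_2-f_1,\ f_3-f_2\big)(t)-h\lambda\,p(t-1),$$
$$\sqrt{f_j(t+1)}=\sqrt{f_j(t)}\,e^{-hV_j(t)/2}=\sqrt{f_j(t)}\big(1-\tfrac h2V_j(t-1)\big)+O(h^2).$$
Comparing entries and using $h\le\lambda$, we obtain
$$J(t+1)=e^{hK(t)}J(t)e^{-hK(t)}+O\big(h\lambda+h|\rho|f_1(t)\big).$$
The matrix $e^{hK(t)}$ is orthogonal. Moreover, when $\lambda ht\le1$,
$$h\sum_{r\le t}f_j(r)=P_j(t)+h\lambda\sum_{r<t}P_j(r)=O(1). \tag{7}$$
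Let $\mu_1(t)\ge\dots\ge\mu_7(t)$ be the eigenvalues of $J(t)$. By Weyl's inequality, a symmetric perturbation moves each ordered eigenvalue by at most its operator norm. Hence
$$\mu_i(t)=\mu_i(1)+O(\lambda ht+|\rho|)\qquad\text{whenever }\lambda ht\le1. \tag{8}$$

The matrix $J(1)$ has zero diagonal, has $f_j=q_j$, and commutes with reversal of the coordinates. On antisymmetric vectors its eigenvalues are $0$ and $\pm\sqrt{1-q_3}$. On symmetric vectors it acts as a $4\times4$ matrix with off-diagonal $(\sqrt{q_1},\sqrt{q_2},\sqrt{2q_3})$, whose characteristic polynomial is $\mu^4-(1+q_3)\mu^2+2q_1q_3$. Thus, uniformly in $q_1$ and $q_2$,
$$\mu_{1,2}(1)=1+O(q_3),\qquad \mu_{3,4,5}(1)=O(\sqrt{q_3}),\qquad \mu_{6,7}(1)=-1+O(q_3). \tag{9}$$

### B.3 Stage I: Scattering

Let $t_m=\varepsilon^{-m}\lceil\Lambda/h\rceil$ for $1\le m\le1/\varepsilon+1$. By the choice of $c_1$, each of $\lambda ht_m$, $|\rho|$ and $\sqrt{q_3}$ is at most $\varepsilon$. By (7), one of the $1/\varepsilon$ windows $[t_m,t_{m+1})$ satisfies $h\sum_{r}\sum_jf_j(r)=O(\varepsilon)$, where $r$ ranges over the window. Write this window as $[\varepsilon s,s)$. Then
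$$\varepsilon^{-2}\Lambda\le hs\le2\varepsilon^{-1/\varepsilon-1}\Lambda,\qquad \lambda hs\le\varepsilon. \tag{10}$$
In particular $s\le\varepsilon/(1-\beta)<T$.

For $r$ in the window, (4) gives $P(r-1)=P(s-1)+O(\varepsilon)$. Using (5) for earlier times, we get
$$A(s)=hs\big(P(s-1)+O(\varepsilon)\big),\qquad z(s)=hs\big(V(s-1)+O(\varepsilon)\big). \tag{11}$$
Since $f_j(s)\le1$ and $q_j\ge1/N$, we have $z_j(s)\ge-\ln N\ge-\varepsilon^2hs$. Therefore $V_j(s-1)\ge-O(\varepsilon)$ for each $j$. These numbers are the consecutive differences along the diagonal of $J(s)$. So that diagonal is within $O(\varepsilon)$ of its decreasing rearrangement.

By averaging over the window, some $r$ in it has $\sum_jf_j(r)=O(\varepsilon^3)$. Then $J(r)$ is within $O(\varepsilon)$ of the diagonal part of $J(s)$. By (8), (9) and Weyl's inequality, $p(s-1)=(1,1,0)+O(\varepsilon)$. Equivalently,
$$P(s-1)=(1,2,2)+O(\varepsilon),\qquad V(s-1)=(0,1,0)+O(\varepsilon). \tag{12}$$

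We now sharpen the estimate of $V_1$. Put $\omega=\lambda hs+|\rho|+q_3$, so that $\lambda\le\omega\le3\varepsilon$. By (11) and (12), $z_2(s)\ge hs/2\ge2\Lambda$. Hence $\sqrt{f_2(s)}\le1/\tau\le\lambda$.

Replace the entries $\sqrt{f_2}$ of $J(s)$ by zero. The result is block diagonal, with blocks of sizes $2,3,2$. By (8) and (9), its two largest eigenvalues are $1+O(\omega)$, and all others are at most $O(\varepsilon)$.

The first block has trace $2+O(\varepsilon)$ and eigenvalues at most $1+O(\varepsilon)$. Both of its eigenvalues are therefore $1+O(\varepsilon)$, so they are the two largest. Their difference is $\sqrt{V_1(s-1)^2+4f_1(s)}$. The largest eigenvalue of the middle block is $\sqrt{V_3(s-1)^2+2f_3(s)}$. We conclude that
$$V_1(s-1)^2+f_1(s)=O(\omega^2),\qquad V_3(s-1)^2+f_3(s)=O(\varepsilon^2). \tag{13}$$

### B.4 Stage II: Coasting

For $j\in\{1,3\}$, let $E_j(t)=G_{jj}f_j(t)+\frac\beta2V_j(t-1)^2$. Abbreviate $v=V_j(t)$ and $v_-=V_j(t-1)$. By (4), $v=\beta v_-+hG_{jj}f_j(t)-hf_2(t)$. Multiplying by $v$ gives
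$$hG_{jj}f_j(t)v\ge\tfrac\beta2(v^2-v_-^2)+(1-\beta)v^2+hf_2(t)v.$$
Since $|hv|\le1$, we also have $f_j(t+1)\le f_j(t)(1-hv+h^2v^2)$. As $G_{jj}h^2f_j(t)\le1-\beta$, these inequalities imply
$$E_j(t+1)\le E_j(t)+O(hf_2(t)). \tag{14}$$

We show by induction that $z_2(t)\ge2\Lambda$ for $s\le t\le T$. This holds at $s$. Suppose it holds on $[s,t-1]$, where $t\le T$. By (3),
$$h\sum_{r=s}^{t-1}f_2(r)\le hT/\tau^2\le\lambda^2.$$
Equations (13) and (14) then give $|V_1(r)|=O(\omega)$ and $|V_3(r)|=O(\varepsilon)$ for $s\le r<t$. Let $H=hs+\Gamma(s,t)$. Lemma 3 and (10)–(12) yield
$$z_1(t)\le O(\varepsilon)H,\qquad z_3(t)\le O(\varepsilon)H,\qquad A_2(t)\ge(2-O(\varepsilon))H.$$
From $z=GA$ we obtain
$$z_2(t)=\frac{(1+\rho)A_2(t)-z_1(t)}{2+\rho}-z_3(t)\ge(1-O(\varepsilon))H\ge2\Lambda.$$
This closes the induction.

In particular, $V_1=O(\omega)$ on $[s,T-1]$. Lemma 3(b) gives $z_1(T)\le O(hs+\omega/\lambda)$. By (10), this is the first claim of Lemma 4, with $C_1$ depending only on the fixed constant $\varepsilon$.

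Finally, $T-s\ge1/(1-\beta)$, so $\Gamma(s,T)\ge(1-e^{-1})/\lambda$. Lemma 3(a) and (12) give $A_1(T)\ge1/(2\lambda)$. This proves Lemma 4. ∎

### B.5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Choose $c_0$ and $\gamma_0$ so small that $10c_0+30\gamma_0<\min\{c_1,1/(4C_1)\}$. By (6), Lemma 4 applies. Let $x$ be a point of type 1 whose index $I$ does not occur in the sample. Since $\nu+\rho\ge\nu/2$,
$$\begin{aligned}\langle w(T),x\rangle&=(2-\nu)A_1(T)-A_2(T)=z_1(T)-(\nu+\rho)A_1(T)\\&\le\frac\nu\lambda\Big(C_1(10c_0+30\gamma)-\frac14\Big)<0.\end{aligned}$$
Such points have probability at least $\frac kN(1-\frac1{100N})\ge\frac{k-1}N$. The event of Section B.1 does not depend on $\eta$, $\beta$ or $T$. ∎

*Proof of Corollary 1.* The upper bound follows by integrating the tail bound in Theorem 2.

For the lower bound, we begin with the standard missing-mass example. Let $m=\min\{N,\lfloor\gamma^{-2}\rfloor-1\}$. Give each of the orthonormal vectors $e_1,\dots,e_m$ probability $1/(2N)$, and give the remaining mass to a further orthonormal vector $e_0$. The margin is at least $\gamma$. Every unseen vector has score zero, so the expected error is at least $m/(4N)\ge c\min\{1,1/(\gamma^2N)\}$.

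Next let $k=\min\{N-20,\lfloor c_0R/(\gamma\Lambda)\rfloor\}$. If $k<\gamma^{-2}$, then $N=O(\gamma^{-2})$ or $\kappa=O(\gamma^{-2})$, and the first example suffices. Otherwise, Theorem 3 gives expected error at least $0.95(k-1)/N\ge c\min\{1,R/(\gamma\Lambda N)\}$. Take the larger of the two lower bounds. ∎

## C Lower bound for the logistic loss

### C.1 The sample

Put $\sigma=1/2$ and $\nu=2/(N-1)$. For $a\in[0,4/5]$, define a distribution on $\mathbb R^2\oplus\mathbb R^{100N^2}$ with two types:

- type 1, with probability $1-1/N$, is $\sigma(-a,\sqrt{1-\nu-a^2})+e_I/\sqrt2$;
- type 2, with probability $1/N$, is $\sigma(1,0)$.

All norms are at most one. For large $N$, the vector $(1,4)/\sqrt{17}$ has margin at least $1/10$.

With probability at least $1/e-1/200>1/3$, the sample contains exactly one point of type 2 and has no repeated index $I$. On this event, (4) holds with
$$G=\begin{pmatrix}1&-a\\-a&1\end{pmatrix},\qquad q=(1-1/N,\ 1/N).$$
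This recursion is deterministic and depends continuously on $a$.

By (3) and the hypothesis on $T$,
$$\lambda N\le\frac{2N}R\le\frac1{1000\Lambda}. \tag{15}$$
Below, $o(1)$ refers to $N\to\infty$, uniformly in the other parameters. Since $\Lambda\ge4\ln N$, we have $h\le\lambda=o(1/N)$. Consequently, whenever $ht=O(N)$, we have $\beta^t=1-o(1)$ and $t<T$.

### C.2 Choice of the angle

Let $t_1=\lfloor1/h\rfloor$, $s=\lceil\sqrt N/h\rceil$ and $M=4\ln N$. For $t\le t_1$ we have $P_1(t)\le1$, so $z_1(t)\le A_1(t)\le1$ and $f_1(t)\ge q_1/(1+e)$. It follows that
$$P_1(t)\ge\frac1{1+e}-o(1)\ge\frac14\qquad(t_1\le t\le s). \tag{16}$$
Also $P_2(t)\le ht/N=o(1)$ for $t\le s$. Hence $z_1(s)\ge\sqrt N/6>M$ for every $a$.

Define the continuous function
$$\varphi(a)=\min_{s\le t\le T}z_1(t).$$
For $a=0$ we have $V_1=P_1\ge0$, so $\varphi(0)>M$.

We claim that $\varphi(4/5)\le M$. Suppose otherwise, and take $a=4/5$. Put $v=P_1(s)$, so that $1/4\le v=O(1)$, and write $\theta=ht/N$. After time $s$ we have $f_1\le N^{-4}$. Therefore, for $t\ge s$ with $\theta\le8v$,
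$$P_1(t)=v+o(1),\qquad A_1(t)=N(v\theta+o(1)).$$
Since $f_2\le1/N$, we also have $A_2(t)\le N\theta^2/2$. Thus
$$z_2(t)\le N\big(\theta^2/2-av\theta+o(1)\big).$$
For every fixed $\zeta>0$, this tends to $-\infty$ uniformly on $\zeta\le\theta\le2av-\zeta$. On that range, $f_2=(1-o(1))/N$. As $\zeta$ is arbitrary, $P_2(t)\ge2av-o(1)$ for $2av\le\theta\le8v$. On this last range,
$$V_1(t)\le(1-2a^2)v+o(1)=-0.28v+o(1).$$
At the first step with $\theta\ge2av=1.6v$, we have $z_1\le A_1=N(1.6v^2+o(1))$. At the last step with $\theta\le8v$, we therefore have
$$z_1\le N\big((1.6-0.28\cdot6.4)v^2+o(1)\big)<0,$$
which is a contradiction.

By the intermediate value theorem, some $a$ has $\varphi(a)=M$. Fix this value.

### C.3 Proof of Theorem 4

Choose $t^*\in(s,T]$ with $z_1(t^*)=M$. Then $V_1(t^*-1)\le0$. Write $x_+=\max\{x,0\}$. If $t^*\le t<T$ and $V_1(t)>0$, then $V_1(t)\le V_1(t-1)_++he^{-z_1(t)}$. Since $hV_1(t)\le1$,
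$$V_1(t)^2-V_1(t-1)_+^2\le2hV_1(t)e^{-z_1(t)}\le4\big(e^{-z_1(t)}-e^{-z_1(t+1)}\big).$$
Sum this inequality over the steps since $V_1$ was last non-positive. Because $z_1\ge M$, we obtain $V_1(t)\le2e^{-M/2}=2/N^2$ for all $t^*\le t<T$.

Lemma 3(b), with $M\le\Lambda$, now gives $z_1(T)\le\Lambda+1+2/(N^2\lambda)$. Lemma 3(a), (3) and (16) give $A_1(T)\ge1/(8\lambda)$. A point $x$ of type 1 with an unseen index therefore satisfies
$$\langle w(T),x\rangle=z_1(T)-\nu A_1(T)\le2\Lambda-\frac1{8N\lambda}\le-123\Lambda,$$
where the last step uses (15).

It remains to cover the earlier iterates. Apply Lemma 1(c) at times $T_0-1$ and $T_0$, and then Lemma 1(b) starting from $T_0$. For $T_0\le t\le T$, this gives
$$\|w(t)-w(T)\|\le10(10\Lambda+1)\le110\Lambda.$$
Hence $\langle w(t),x\rangle<0$ throughout this interval. Such points $x$ have probability at least $(1-\frac1N)(1-\frac1{100N})\ge1-\frac2N$. The training error of each of these iterates is zero by Lemma 1(c). ∎
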